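# A COUPLING PROOF OF THE CENTRAL LIMIT THEOREM ON PATH SPACE FOR GENETIC-TYPE PARTICLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

Del Moral and Guionnet proved that, over a fixed time horizon, the path-space empirical measure of the genetic-type particle filter has Gaussian fluctuations on all square integrable test functions. They assume likelihoods bounded above and away from zero, and signal transition densities satisfying a moment condition. We give a short proof of their theorem under the same hypotheses. The particles are coupled with independent ones, and the only central limit theorem used is the classical one for i.i.d. random vectors.

*AMS subject classifications.* 60F05, 60G35, 65C35.

*Key words and phrases.* Central limit theorem, interacting particle systems, filtering, maximal coupling.

## 1. Introduction.

### 1.1. Background and motivations.

A particle filter approximates the conditional laws of a hidden Markov signal by a population that alternates selection and mutation. Its fluctuations on path space were determined by Del Moral and Guionnet [4]; see also [3, 5]. Their proof follows Shiga and Tanaka [13]. The logarithm of the density of the particle system is expanded to second order, and its limit is identified by the Dynkin–Mandelbaum theorem [8]. The conclusion then comes from uniform integrability and a formula for exponentials of multiple Wiener integrals.

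Simpler arguments are known for related statements. Time marginals and ancestral lines can be treated by martingales or by induction on time [1, 5, 7, 11]. Del Moral and Rio [6] treat general discrete-time mean field models with bounded test functions. These arguments rest on limit theorems for triangular arrays. The theorem of [4] concerns the successive positions of a particle with a given label, which do not form an ancestral line, and it allows every square integrable test function. We know of no earlier proof of this full statement other than the one by Wiener integrals.

The proof below needs neither Wiener integrals nor limit theorems for martingales or triangular arrays. It combines familiar ideas:

- Comparing interacting particles with independent copies of their limit is the classical route to propagation of chaos [14].
- We make the comparison through the maximal coupling [12], exchanging one coordinate at a time as in Lindeberg's method.
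- Deducing mean field fluctuations from those of i.i.d. inputs goes back to Tanaka [15]; see also [2].
- The linearization of the filtering equation in (8) is standard [5, 6].

Other couplings of particle filters are studied in [9, 10]. Our contribution is the observation that the few particles at which the maximal coupling fails produce exactly the correction term in the covariance of [4].

### 1.2. Description of the model and of the result.

Let $\xi^1,\dots,\xi^N$ be the paths of the particles up to a fixed time $T$, and let $\eta$ be the product of the filtering distributions. We construct, on the same probability space, independent paths $\zeta^1,\dots,\zeta^N$ with law $\eta$, and we compare

$$
W^N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\xi^i)-\eta(\varphi)\big),\qquad
U^N(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(\zeta^i)-\eta(\varphi)\big).
$$

Under the hypotheses (H0) and (H1) of [4], recalled below, and with $A$ the integral operator of that paper, we show that

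$$
W^N\big((I-A)\varphi\big)-U^N(\varphi)\longrightarrow0\quad\text{in probability, for all }\varphi\in L^2(\eta).
$$

The operator $A$ is nilpotent, so the theorem follows at once.

Section 2 defines the model. Section 3 contains the hypotheses, the theorem and its complete proof. Section 4 gives two examples.

## 2. The filter and its particle approximation.

### 2.1. The filtering equation.

The signal $(X_n)$ is a Markov chain on a Polish space $E$, with initial law $\eta_0$ and transitions $K_n$. One observes $Y_n=h_n(X_{n-1})+V_n\in\mathbb R^d$, where the $V_n$ have densities $g_n$ and are independent of each other and of the signal.

Fix $T\ge1$ and observations $y_1,\dots,y_T$, and put $\ell_n(v)=g_n(y_n-h_n(v))$. The law $\eta_n$ of $X_n$ given the first $n$ observations satisfies

$$
\eta_n=\phi_n(\eta_{n-1}),\qquad 
\phi_n(\mu)(du)=\frac1{\mu(\ell_n)}\int\mu(dv)\,\ell_n(v)\,K_n(v,du).
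$$

We take this recursion as the definition of $\eta_n$. We write $\eta=\eta_0\otimes\cdots\otimes\eta_T$, a probability measure on $\Sigma_T=E^{T+1}$.

### 2.2. The particle system.

The system $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ is a Markov chain on $E^N$. Initially the particles are independent with law $\eta_0$. Given the past, the particles at time $n$ are independent with law

$$
\phi_n\Big(\frac1N\sum_{j=1}^N\delta_{\xi^j_{n-1}}\Big).
$$

The path of particle $i$ is $\xi^i=(\xi^i_0,\dots,\xi^i_T)$.

## 3. Central limit theorem on path space.

### 3.1. Hypotheses and notations.

The assumptions of [4] are the following.

**(H0)** Each $h_n$ is bounded and continuous, and each $g_n$ is positive and continuous.

**(H1)** Each $K_n$ is Feller, and $K_n(v,du)=k_n(v,u)\lambda_n(du)$ for a probability measure $\lambda_n$. Moreover $|\log k_n(v,u)|\le\theta_n(u)$, where $\int e^{p\theta_n}d\lambda_n<\infty$ for all $p\ge1$.

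As usual, we take $k_n$ jointly measurable, $\theta_n$ finite, and the bound valid everywhere. The operator of [4] is

$$
A\varphi(x)=\int a(z,x)\varphi(z)\,\eta(dz),\qquad a(x,z)=q(x,z)-\int q(x',z)\,\eta(dx'),
$$

where

$$
q(x,z)=\sum_{n=1}^T\frac{\ell_n(z_{n-1})\,k_n(z_{n-1},x_n)}{\int\ell_n(v)\,k_n(v,x_n)\,\eta_{n-1}(dv)} .
$$

We write $\|\cdot\|$ for the norm of $L^2(\eta)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of $L^2(\eta_n)$. Constants $c,C$ depend only on the model, on $T$ and on the observations.

Put $G_n=\ell_n/\eta_{n-1}(\ell_n)$. Then $\eta_{n-1}(G_n)=1$, and (H0) gives $c^{-1}\le G_n\le c$. The density of $\eta_n$ with respect to $\lambda_n$ is

$$
r_n(u)=\int G_n(v)k_n(v,u)\,\eta_{n-1}(dv),
$$

which lies between $e^{-\theta_n(u)}$ and $e^{\theta_n(u)}$. Hence $p_n(v,u)=k_n(v,u)/r_n(u)$ is the density of $K_n(v,\cdot)$ with respect to $\eta_n$. With $D_n=e^{\theta_n}/r_n$ we have

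$$
p_n(v,\cdot)\le D_n,\qquad 1\le D_n,\qquad \|D_n\|_n^2\le\int e^{3\theta_n}d\lambda_n<\infty. \tag{1}
$$

The kernel $b_n(v,u)=G_n(v)\,(p_n(v,u)-1)$ therefore satisfies

$$
\|b_n(v,\cdot)\|_n\le C,\qquad \int b_n(v,u)\,\eta_n(du)=0,\qquad\int b_n(v,u)\,\eta_{n-1}(dv)=0. \tag{2}
$$

The $n$th term of $q(x,z)$ is $G_n(z_{n-1})p_n(z_{n-1},x_n)$, so $a(x,z)=\sum_n b_n(z_{n-1},x_n)$. Let $x[n,u]$ be the path $x$ with its $n$th coordinate replaced by $u$, and put $\bar\varphi_n(u)=\int\varphi(x[n,u])\,\eta(dx)$. Then $\|\bar\varphi_n\|_n\le\|\varphi\|$ and

$$
A=\sum_{n=1}^TA_n,\qquad A_n\varphi(x)=\langle b_n(x_{n-1},\cdot),\bar\varphi_n\rangle_n . \tag{3}
$$

By (2), each $A_n$ is bounded on $L^2(\eta)$, and $\eta(A_n\varphi)=0$.

### 3.2. Main result.

**THEOREM 3.1** (Del Moral and Guionnet [4]). *Assume* (H0) *and* (H1)*, and fix $T$ and the observations. Then $I-A$ is invertible on $L^2(\eta)$. As $N\to\infty$, the finite-dimensional distributions of $\{W^N(\varphi);\ \varphi\in L^2(\eta)\}$ converge to those of a centered Gaussian field $W$ with covariance*

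$$
\mathbb E\big(W(\varphi_1)W(\varphi_2)\big)=\Big((I-A)^{-1}(\varphi_1-\eta(\varphi_1)),\,(I-A)^{-1}(\varphi_2-\eta(\varphi_2))\Big)_{L^2(\eta)} .
$$

We first construct the coupling. Given the past, each $\xi_n^i$ has the following density with respect to $\eta_n$:

$$
f_n=\frac{\sum_jG_n(\xi^j_{n-1})\,p_n(\xi^j_{n-1},\cdot)}{\sum_jG_n(\xi^j_{n-1})}\le D_n .
$$

Put $e_n=\sqrt N(f_n-1)$ and $\varepsilon_n=\frac12\int|f_n-1|\,d\eta_n$. The maximal coupling of $f_n\eta_n$ and $\eta_n$ is

$$
\pi_n(du,du')=(f_n\wedge1)(u)\,\eta_n(du)\,\delta_u(du')+\frac{(f_n(u)-1)^+\,(1-f_n(u'))^+}{\varepsilon_n}\,\eta_n(du)\,\eta_n(du'),
$$

the last term being omitted if $\varepsilon_n=0$. This formula and the Cauchy–Schwarz inequality give, for measurable $\psi$,

$$
\pi_n(u\ne u')\le\varepsilon_n\le\frac{\|e_n\|_n}{2\sqrt N},\qquad
\int|\psi(u)-\psi(u')|\,d\pi_n\le\int|\psi|\,|f_n-1|\,d\eta_n\le\frac{\|\psi\|_n\|e_n\|_n}{\sqrt N}. \tag{4}
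$$

Start with $\zeta_0=\xi_0$. Given $\mathcal F_{n-1}=\sigma(\xi_k,\zeta_k;\ k<n)$, draw the $N$ pairs $(\xi^i_n,\zeta^i_n)$ independently from $\pi_n$. Then $(\xi_n)$ is the particle system of Section 2.2, while $\zeta_n$ has law $\eta_n^{\otimes N}$ and is independent of $\mathcal F_{n-1}$. In particular, the paths $\zeta^i=(\zeta^i_0,\dots,\zeta^i_T)$ are i.i.d. with law $\eta$.

We pass from $\zeta^i=Z^{0,i}$ to $\xi^i=Z^{T,i}$ through the paths

$$
Z^{n,i}=(\xi^i_0,\dots,\xi^i_n,\zeta^i_{n+1},\dots,\zeta^i_T).
$$

For $k\ge1$, given $\mathcal F_{k-1}$, the $k$th coordinate of $Z^{n,i}$ has density $f_k$ or $1$, and both are at most $D_k$. Integrating out the coordinates from last to first gives, for measurable $H\ge0$,

$$
\mathbb E\,H(Z^{n,i})\le\int H(x)\prod_{k=1}^TD_k(x_k)\,\eta(dx)\le C\|H\|. \tag{5}
$$

In particular, changing $\varphi$ on an $\eta$-null set almost surely leaves $W^N(\varphi)$ unchanged.

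**LEMMA 3.2.** *Under* (H0) *and* (H1)*, for every $\varphi\in L^2(\eta)$,*

$$
W^N\big((I-A)\varphi\big)-U^N(\varphi)\longrightarrow0\quad\text{in probability.}
$$

PROOF OF THEOREM 3.1. By (3), $A_n\varphi$ depends only on $x_{n-1}$. By (2), $A_n$ annihilates every function that does not depend on $x_n$. Thus $A_kA_n=0$ unless $k=n-1$. It follows that $A^{T+1}=0$, so $I-A$ has the inverse $I+A+\cdots+A^T$.

Given $\varphi_1,\dots,\varphi_m\in L^2(\eta)$, put $\chi_j=(I-A)^{-1}(\varphi_j-\eta(\varphi_j))$. Since $\eta(A\chi_j)=0$, we have $\eta(\chi_j)=0$. Since $W^N$ vanishes on constants, Lemma 3.2 shows that $W^N(\varphi_j)-U^N(\chi_j)\to0$ in probability. By the central limit theorem for i.i.d. vectors, $(U^N(\chi_j))_{j\le m}$ converges in law to a centered Gaussian vector with covariance $\eta(\chi_j\chi_k)$. The same is then true of $(W^N(\varphi_j))_{j\le m}$. □

### 3.3. Proof of Lemma 3.2.

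We need one estimate.

**LEMMA 3.3.** *Assume* (H0) *and* (H1)*, and let $1\le n\le T$. Then $\mathbb E\|e_n\|_n\le C$. Moreover, let $F$ be measurable on $\Sigma_T\times E$, with $\int F(x,u)\,\eta(dx)=0$ for all $u$ and $\|F(x,\cdot)\|_n\le L$ for all $x$. Then*

$$
\mathbb E\,\Big\|\frac1{\sqrt N}\sum_{i=1}^NF(Z^{n-1,i},\cdot)\Big\|_n\le CL. \tag{6}
$$

PROOF. With $\zeta^i$ in place of $Z^{n-1,i}$, the summands are independent and centered, so the squared norm has expectation at most $L^2$. Each index with $Z^{n-1,i}\ne\zeta^i$ changes the norm by at most $2L/\sqrt N$. By (4), the expected number of such indices is at most $\frac12\sqrt N\sum_{1\le k<n}\mathbb E\|e_k\|_k$. Hence the left side of (6) is at most

$$
L\Big(1+\sum_{1\le k<n}\mathbb E\|e_k\|_k\Big). \tag{7}
$$

Now put $\gamma_n=\frac1N\sum_iG_n(\xi^i_{n-1})$, which lies in $[c^{-1},c]$. The definition of $f_n$ gives

$$
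\gamma_n\,e_n=\frac1{\sqrt N}\sum_{i=1}^Nb_n(\xi^i_{n-1},\cdot). \tag{8}
$$

By (2), the bound (7) applies to $F(x,u)=b_n(x_{n-1},u)$. It yields

$$
\mathbb E\|e_n\|_n\le C\Big(1+\sum_{1\le k<n}\mathbb E\|e_k\|_k\Big).
$$

Induction on $n$ proves the first assertion, and (7) then gives (6). □

PROOF OF LEMMA 3.2. Put

$$
\Delta_n(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\varphi(Z^{n,i})-\varphi(Z^{n-1,i})\big),\qquad R_n(\varphi)=\Delta_n(\varphi)-W^N(A_n\varphi).
$$

The sum over $n$ telescopes:

$$
W^N\big((I-A)\varphi\big)-U^N(\varphi)=\sum_{n=1}^TR_n(\varphi).
$$

It therefore suffices to fix $n$ and show that $R_n(\varphi)\to0$ in probability.

We condition on $\mathcal G=\mathcal F_{n-1}\vee\sigma(\zeta_k;\ k>n)$. Since $(\zeta_k)_{k>n}$ is independent of $\mathcal F_n$, the pairs $(\xi^i_n,\zeta^i_n)$ are still independent with law $\pi_n$ given $\mathcal G$. The functions $\psi_i(u)=\varphi(Z^{n-1,i}[n,u])$ are $\mathcal G$-measurable, as are $e_n$ and $\gamma_n$. We have

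$$
\Delta_n(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(\psi_i(\xi^i_n)-\psi_i(\zeta^i_n)\big),\qquad
W^N(A_n\varphi)=\gamma_n\langle e_n,\bar\varphi_n\rangle_n, \tag{9}
$$

where the second identity follows from (3), (8) and $\eta(A_n\varphi)=0$.

*Bounded functions.* Suppose that $|\varphi|\le M$. By (9) and the first bound in (4),

$$
\operatorname{Var}\big(R_n(\varphi)\mid\mathcal G\big)\le4M^2\,\pi_n(u\neq u')\le\frac{2M^2\|e_n\|_n}{\sqrt N}.
$$

The conditional mean of $\psi_i(\xi^i_n)-\psi_i(\zeta^i_n)$ is $\langle f_n-1,\psi_i\rangle_n$. Hence

$$
\mathbb E\big(R_n(\varphi)\mid\mathcal G\big)=\langle e_n,S\rangle_n,\qquad 
S=\frac1N\sum_{i=1}^N\big(\psi_i-G_n(\xi^i_{n-1})\,\bar\varphi_n\big).
$$

The $i$th summand of $S$ is $F(Z^{n-1,i},\cdot)$, where

$$
F(x,u)=\varphi(x[n,u])-G_n(x_{n-1})\,\bar\varphi_n(u).
$$

This function is bounded by $(1+c)M$, and it is centered in $x$ because $\eta_{n-1}(G_n)=1$. So (6) gives $\mathbb E\|S\|_n\le CM/\sqrt N$. Adding the conditional standard deviation and the absolute conditional mean, and using $\sqrt{2t}\le1+t$, we get

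$$
\mathbb E\big(|R_n(\varphi)|\mid\mathcal G\big)\le(1+\|e_n\|_n)\,B',\qquad \mathbb EB'\le CMN^{-1/4}, \tag{10}
$$

with $B'=MN^{-1/4}+\|S\|_n$.

*Square integrable functions.* For any $\varphi\in L^2(\eta)$, (9) and the second bound in (4) give

$$
\mathbb E\big(|R_n(\varphi)|\mid\mathcal G\big)\le\|e_n\|_n\,B'',\qquad B''=\frac1N\sum_{i=1}^N\|\psi_i\|_n+c\|\varphi\|. \tag{11}
$$

Here $\|\psi_i\|_n=H(Z^{n-1,i})$ with $H(x)=\|\varphi(x[n,\cdot])\|_n$. By Fubini's theorem $\|H\|=\|\varphi\|$, so (5) gives $\mathbb EB''\le C\|\varphi\|$.

*Truncation.* Since $R_n$ is linear, we may apply (10) to $\varphi\mathbf 1_{|\varphi|\le M}$ and (11) to $\varphi\mathbf 1_{|\varphi|>M}$, and add the results. The conditional Jensen inequality, the Cauchy–Schwarz inequality and Lemma 3.3 then yield

$$
\Big(\mathbb E\,|R_n(\varphi)|^{1/2}\Big)^2\le\mathbb E\big(1+\|e_n\|_n\big)\;\mathbb E(B'+B'')\le C\Big(MN^{-1/4}+\big\|\varphi\mathbf 1_{|\varphi|>M}\big\|\Big). \tag{12}
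$$

With $M=N^{1/8}$, the right side tends to $0$. □

## 4. Applications.

EXAMPLE 1. Assume (H0) and (H1). Let $\varphi(x)=f(x_n)$, where $f\in L^2(\eta_n)$ and $\eta_n(f)=0$, and write $Q_kf=G_k\,K_kf$. Repeated use of (3) gives

$$
(I-A)^{-1}\varphi(x)=\sum_{k=0}^n(Q_{k+1}\cdots Q_nf)(x_k).
$$

The terms are centered and independent under $\eta$. Theorem 3.1 thus returns the familiar variance $\sum_{k=0}^n\|Q_{k+1}\cdots Q_nf\|_k^2$ of the time marginals [3, 5].

EXAMPLE 2. The moment condition in (H1) was used only in (1), so Theorem 3.1 remains true if it is assumed for $p=3$ alone. This covers some additional signals. On $E=[0,\infty)$, let

$$
K_n(v,du)=\beta(v)e^{-\beta(v)u}\,du,
$$

where $\beta$ is continuous and nonconstant, and $|\beta-1|\le1/4$. The condition for $p=3$ holds with $\lambda_n(du)=e^{-u}du$ and $\theta_n(u)=\log(4/3)+u/4$, so the theorem applies whenever (H0) holds.

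The full hypothesis (H1) fails for every choice of $\lambda_n$. Indeed, it would force $dK_n(v,\cdot)/dK_n(v',\cdot)$ to have moments of all orders under $K_n(v',\cdot)$, which is false when $\beta(v)<\beta(v')$.

CONCLUDING REMARKS. The proof also gives a rate for the coupling. Under (H0) and (H1), if $\varphi$ is bounded, then so is $\chi=(I-A)^{-1}(\varphi-\eta(\varphi))$, by (2) and (3). Estimate (12) then shows that $W^N(\varphi)-U^N(\chi)$ is $O(N^{-1/4})$ in probability. The constants depend on $T$, and we make no claim about long-time behavior.
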